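# Total Variation Projection at Rate $O(k^{-62/15})$ with Sketched Newton Schemes

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the projection of a two-dimensional image of $N$ pixels on a ball of the isotropic total variation. In $O(Nk)$ operations, accelerated first order schemes reach a squared error $O(N\lambda_\star^2/k^2)$, where $\lambda_\star$ is the multiplier of the constraint. We give a randomized algorithm whose squared error is always at most $N\lambda_\star^2/k^{62/15}$ and whose expected cost is $Nk^{1+o(1)}$ operations in exact real arithmetic. The bound is uniform in $N$ and holds for every image. The algorithm couples overlapping windows by a primal-dual iteration, and treats each window by long Newton-type steps prepared on a random sketch. It relies on fast matrix multiplication, so its interest is theoretical. We also show that local schemes cannot improve on the exponent 2.**

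***Index Terms*—Total variation, projection, convergence rate, domain decomposition, nested dissection, sketching.**

## I. Introduction

Since the work of Rudin, Osher and Fatemi [1], the total variation has been a standard measure of image regularity. It may serve as a penalty, which gives the denoising problem
$$\min_f\ \tfrac12\|f-f_0\|^2+\lambda\|f\|_{\rm TV},\tag{1}$$
or as a constraint [2], [3], which gives the projection
$$f^\star=\operatorname*{argmin}_{\|f\|_{\rm TV}\le\tau}\ \tfrac12\|f-f_0\|^2,\qquad 0<\tau<\|f_0\|_{\rm TV}.\tag{2}$$
We write $\lambda_\star>0$ for the Lagrange multiplier of (2).

**First order schemes.** Fadili and Peyré [3] solve (2) through its dual. Their rates for the squared distance to $f^\star$ are $O(1/k)$ with forward-backward splitting and $O(1/k^2)$ with Nesterov's scheme, at $O(N)$ operations per iteration up to a sort. From a zero initialization, the constant is governed by the squared norm of a dual solution [4], which is at most $N\lambda_\star^2$. Later dual, primal-dual and domain decomposition methods keep the exponent 2 for this distance [4]–[7]. The refinement to $o(1/k^2)$ in [8] concerns a fixed problem.

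**Schemes based on linear solvers.** Interior point methods with nested dissection [9] reach high accuracy, at a cost that is superlinear in $N$. Maintaining the factorization gives nearly linear time for planar flows [10], and the exponent $3/2$ for linear programs with planar structure [11]. The methods of [12]–[14] use Laplacian or flow solvers. Their guarantees are normalized differently (relative or grid-independent accuracy on the objective), and complement those considered here.

**Contribution.** Theorem 2 replaces the exponent 2 by $62/15>4$. For a squared error $\varepsilon N\lambda_\star^2$, the work per pixel drops from $O(\varepsilon^{-1/2})$ to $\varepsilon^{-15/62-o(1)}$ in expectation, in exact real arithmetic. To our knowledge, no published bound of this form has an exponent above 2. Our algorithm is not a local first order scheme, and Proposition 8 shows that it cannot be one.

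**Origin of the tools.** We use overlapping decompositions of the total variation [15], and the iteration of [5] in its proximal point form [16]. Nested dissection is classical [17]. Lazy low-rank updates, and sketches that detect large coordinates, come from fast interior point methods [10], [11], [18]. Our two sketches follow [19] and [20]. The inner iteration combines reflected resolvents [21] with online gradient descent [22]. The main new step is Proposition 6: a polynomially long move along a Newton path can be made at essentially the cost of one solve with an existing factorization.

## II. Notation and Elements of Convex Analysis

Images have $N=n\times n$ pixels. The operator $\nabla$ is the forward difference gradient, with zero differences across the border, and $\operatorname{div}=-\nabla^*$. Thus $\|\nabla\|^2\le8$. For a vector field, $\|u\|_1=\sum_p|u_p|$ and $\|u\|_\infty=\max_p|u_p|$, where $|\cdot|$ is the Euclidean norm of $\mathbb R^2$. We set $\|f\|_{\rm TV}=\|\nabla f\|_1$.

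An *operation* is a real arithmetic operation, a comparison, a logarithm, the extraction of a root of a polynomial of degree at most 5, or a uniform or Gaussian draw.

Fix $\varepsilon\in(0,1/2]$ and let $\ell=\log(2/\varepsilon)$. The symbol $\lesssim$ hides a factor $\varepsilon^{-o(1)}$ independent of $N$ and of the data, and $C$ denotes absolute constants. A quantity is *moderate* if it is bounded by a fixed power of $1/\varepsilon$.

### A. Smoothing of the Euclidean Norm

Let $\phi$ be the conjugate of $u\mapsto-\log(1-|u|^2)$. Direct computation gives
$$\phi'(z)=\frac{z}{1+\sqrt{1+|z|^2}},\qquad |z|-\langle z,\phi'(z)\rangle\le1,\qquad \frac{I}{C(1+|z|^2)}\preceq\phi''(z)\preceq\frac I2.\tag{3}$$
Define $\mathcal B(z,z')=\langle z'-z,\phi'(z')-\phi'(z)\rangle$, together with
$$r=|\phi''(z)^{1/2}(z'-z)|,\qquad r'=|\phi''(z)^{-1/2}(\phi'(z')-\phi'(z))|.$$
Both $\phi$ and its conjugate are self-concordant [23]. The standard consequences are that $\mathcal B$ is at least $r^2/(1+r)$ and at least $r'^2/(1+r')$, whence
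$$\max(r,r')\le\mathcal B+\sqrt{\mathcal B},\tag{4}$$
and that, if $r<1$,
$$(1-r)^2\phi''(z)\preceq\phi''(z')\preceq(1-r)^{-2}\phi''(z).\tag{5}$$

Let $\rho(z,z')$ be the minimum of 1 and of the least $x\ge 0$ such that $e^{-x}\phi''(z)\preceq\phi''(z')\preceq e^x\phi''(z)$. It satisfies the triangle inequality. If $r\le1/2$, then $\rho\le3r$ by (5). Otherwise $\mathcal B\ge1/6$. In both cases
$$\rho^2\le16\,\mathcal B.\tag{6}$$
For vector fields, $\mathcal B$ and $\rho^2$ are summed over the pixels.

### B. Matrix Products

We use two results of [24]. Square matrices of order $\sigma$ are multiplied in $O(\sigma^{2.372})$ operations. A product with dimensions $\sigma,\sigma,q$, in any order, costs $\sigma^{2+o(1)}$ if $q\le\sigma^{0.32}$, hence if $q\le\sigma^{4/13}$. Inversion, Cholesky factorization and extraction of a column basis obey the same bound as a square product [25].

For every $q\le\sigma$, a product with dimensions $\sigma,\sigma,q$ therefore costs
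$$\sigma^{o(1)}\big(\sigma^2+\sigma^{31/16}\sqrt q\,\big).\tag{7}$$
Indeed, if $q\le\sigma^{0.49}$, split $q$ into groups of size $\sigma^{4/13}$ and use $0.245\le 4/13-1/16$. Otherwise split into squares of order $q$, at cost $O(\sigma^2q^{0.372})$, and use $0.49\cdot0.128\ge1/16$.

## III. Discrete Formulation on Overlapping Windows

### A. From Projection to Denoising

With $f=f_0+\lambda d$ and $g=\nabla f_0/\lambda$, the objective in (1) equals $\lambda^2E(d)$, where
$$E(d)=\tfrac12\|d\|^2+\|g+\nabla d\|_1.$$
We call $d$ an *$\varepsilon$-solution* if $E(d)\le\min E+\varepsilon N$. The minimizer is the divergence of a field bounded by 1, so its norm is at most $\sqrt{8N}$. By strong convexity, an $\varepsilon$-solution satisfies $\|d\|\le4\sqrt N$ and $\|\nabla d\|_1\le12N$.

**Proposition 1.** *From $\varepsilon$-solutions for $O(\ell)$ adaptively chosen values of $\lambda$, and without knowing $\lambda_\star$, one obtains $f$ with*
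$$\|f-f^\star\|^2\le290\,\varepsilon N\lambda_\star^2,\qquad\|f\|_{\rm TV}\le\tau+16\,\varepsilon N\lambda_\star.$$

*Proof:* Let $f_\lambda$ be the image given by an $\varepsilon$-solution, and put $w(\lambda)=\|f_\lambda\|_{\rm TV}-\tau-2\varepsilon N\lambda$. The image $f^\star$ solves (1) for $\lambda_\star$ and has total variation $\tau$. Add the strong convexity inequality at $f^\star$ to the approximate optimality of $f_\lambda$ tested against $f^\star$. This gives
$$\tfrac12\|f_\lambda-f^\star\|^2\le(\lambda_\star-\lambda)w(\lambda)+\varepsilon N\lambda(2\lambda_\star-\lambda).\tag{8}$$
In particular, $w(\lambda)>0$ forces $\lambda<2\lambda_\star$.

Let $\Delta=\|f_0\|_{\rm TV}-\tau$, so that $\Delta\le12N\lambda_\star$. The bound on $\|\nabla d\|_1$ and comparison with $d=0$ give
$$\Delta-13N\lambda\le w(\lambda)\le\Delta-\varepsilon N\lambda.$$
Bisection on $[\Delta/(14N),\Delta/(\varepsilon N)]$ thus finds $\lambda_-<\lambda_+\le\lambda_-+\varepsilon\Delta/N$ with $w(\lambda_-)>0\ge w(\lambda_+)$.

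Choose convex weights $\alpha_\pm$ with $\sum\alpha_\pm w(\lambda_\pm)=0$, and set $f=\sum\alpha_\pm f_{\lambda_\pm}$. Averaging (8) yields
$$\tfrac12\|f-f^\star\|^2\le(\lambda_+-\lambda_-)\Delta+\varepsilon N\lambda_\star^2\le145\,\varepsilon N\lambda_\star^2.$$
Finally, $\|f\|_{\rm TV}\le\tau+2\varepsilon N\lambda_+$ and $\lambda_+\le8\lambda_\star$. ∎

### B. Reduction to Moderate Data

Let $n_0=\lceil\varepsilon^{-2}\rceil$. If $n\ge2n_0$, cut the image into rectangular *tiles* with sides in $[n_0,2n_0]$, and set to zero the components of $g$ and $\nabla$ that join two tiles. Otherwise there is one tile. Then shorten to length $n_0$ every $g_p$ that is longer. The resulting energy $\tilde E$ is a sum of independent energies, one per tile.

**Proposition 2.** *An $O(\varepsilon)$-solution for $\tilde E$ is an $O(\varepsilon)$-solution for $E$.*

*Proof:* The cuts affect at most $2N/n_0$ pixels. For a unit vector $e$ and $r\ge n_0$, the number $|re+x|-r-\langle e,x\rangle$ lies in $[0,|x|^2/(2n_0)]$. Hence $E(d)-E(0)$ and $\tilde E(d)-\tilde E(0)$ differ by at most
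$$2\sqrt{2N/n_0}\,\|\nabla d\|+\|\nabla d\|^2/(2n_0).$$
This is $O(\varepsilon N)$ at the given point and at the minimizer of $E$, since both have norm $O(\sqrt N)$. ∎

Until Theorem 1 we work on one tile, and write $N$, $g$, $E$ for its size, data and energy. Both $N$ and $g$ are now moderate.

### C. Overlapping Windows

Let $t\ge2$ be the least power of two such that $t^{62}\ge1/\varepsilon$ or $t^{16}$ is at least the longer side of the tile. Set
$$s=t^{13},\qquad\kappa=t^{15},\qquad b=t^{16}.$$

If $b$ is at least the longer side, take the single weight $\chi\equiv1$. Otherwise, let the $\chi_i$ be the tensor products of the translates by multiples of $b$ of
$$x\mapsto(1-|x|/b)_+^2(1+2|x|/b).$$
There are $O(N/b^2)$ weights. They sum to 1, at most four are positive at a pixel, and each $\sqrt{\chi_i}$ is $C/b$-Lipschitz.

The *stencil* of a pixel consists of that pixel and its forward neighbours. Let $m_i[p]$ be the mean of $\chi_i$ over the pixels whose stencil contains $p$. The *window* $\Omega_i$ is the support of $m_i$. Then $\sum_im_i=1$, and $1/m_i$ is moderate on $\Omega_i$.

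We equip families $\mathbf d=(d_i)$, $d_i\in\mathbb R^{\Omega_i}$, with the norm $\|\mathbf d\|_m^2=\sum_{i,p}m_i[p]d_i[p]^2$. Put $\bar d=\sum_im_id_i$ and $(Q\mathbf d)_i=d_i-\bar d$, so that $Q$ is an orthogonal projector. Define
$$F(\mathbf d)=\tfrac12\|\mathbf d\|_m^2+\sum_i\|\chi_i(g+\nabla d_i)\|_1+\tfrac{\kappa^2}2\|Q\mathbf d\|_m^2.$$

**Proposition 3.** *We have $E(\bar d)-\min E\le F(\mathbf d)-\min F+C\varepsilon N$.*

*Proof:* With a single window, $F=E$. Otherwise $(\kappa b)^{-2}\le\varepsilon$. Restricting one image to all the windows shows that $\min F\le\min E$.

Choose $u$ with $\|u\|_\infty\le1$ and $\langle u,g+\nabla\bar d\rangle=\|g+\nabla\bar d\|_1$. Set $\Lambda_i=\operatorname{div}u-\operatorname{div}(\chi_iu)/m_i$ on $\Omega_i$. Then $\sum_im_i\Lambda_i=0$, and
$$\sum_i\langle\chi_iu,\nabla d_i\rangle-\langle u,\nabla\bar d\rangle=\langle\Lambda,Q\mathbf d\rangle_m.$$
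The number $(m_i\Lambda_i)[p]$ is a sum of at most four terms, each bounded by $|m_i[p]-\chi_i[p']|$ for some $p'$ whose stencil contains $p$. Since $\chi_i[p']\le3m_i[p]$ and $\sqrt{\chi_i}$ is $C/b$-Lipschitz, each term is at most $C\sqrt{m_i[p]}/b$. Hence $\|\Lambda\|_m^2\le CN/b^2$.

Together with $\|\bar d\|\le\|\mathbf d\|_m$, Young's inequality gives $E(\bar d)\le F(\mathbf d)+CN/(\kappa b)^2$. ∎

## IV. Sketched Newton Scheme on a Window

On each window we shall solve a sequence of problems
$$\min_v\ \tfrac12\langle v,Dv\rangle-\langle c,v\rangle+\sum_p\phi\big(h_p+(Av)_p\big).\tag{9}$$
The pixels $p$ lie in a square of side $2b$, and $(Av)_p$ is a multiple of $(\nabla v)_p$. The matrix $D$ is positive and diagonal. Only $h$ and $c$ vary along the sequence, and $D,D^{-1},A,h,c$ are moderate. For the solution $v^*$, we write $z^*=h+Av^*$.

The solver keeps a *state* $z$, which is a vector field, and matrices $H_p$ such that
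$$e^{-\theta}\phi''(z_p)\preceq H_p\preceq e^{\theta}\phi''(z_p).\tag{10}$$
Here $\theta=1/(C_1\ell)$ for a large constant $C_1$. With $H=\operatorname{diag}(H_p)$, define
$$\delta=\theta^2,\qquad L=D+A^\top HA,\qquad P=H^{1/2}AL^{-1}A^\top H^{1/2}.$$
Note that $0\preceq P\preceq I$.

### A. Maintained Factorization

Share each entry of $D$ equally among the stencils that contain its variable. Then $L$ is a sum over the pixels of positive definite matrices on their stencils.

Organize the pixels in a quadtree. For a square $\nu$, let $\partial$ index the variables that it shares with pixels outside $\nu$. At a leaf, let $M_\nu$ be the matrix of the pixel. At any other square, let $M_\nu$ be the sum of the matrices $\Sigma$ of its children. Let $\circ$ index the variables of $M_\nu$ that are not in $\partial$. At each square we store $M$, and matrices $G$ and $\Sigma$ with
$$G^\top M_{\circ\circ}G=I,\qquad\Sigma=M_{\partial\partial}-M_{\partial\circ}GG^\top M_{\circ\partial}.$$
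For a square of side $\sigma$, these have order $O(\sigma)$.

This is block Gaussian elimination. The top-down substitution
$$v_\circ=G\big(x_\circ-G^\top M_{\circ\partial}v_\partial\big)\tag{11}$$
defines a map $x\mapsto v$ whose product with its transpose is $L^{-1}$. A solve with $L$ therefore costs $O(b^2\log b)$.

**Proposition 4.** *Suppose that consecutive states satisfy $\rho\le8t$. After an initialization of cost $\lesssim b^3/t$, both (10) and the factorization can be maintained at amortized cost $\lesssim b^2$ per state.*

*Proof:* We first bound the cost of changing $q$ matrices $H_p$. Suppose that, at some square, $M$ changes by $UXU^\top$ with $X$ symmetric. Put $Y=G^\top U_\circ$ and $\tilde U=U_\partial-M_{\partial\circ}GY$. By Woodbury's identity, $\Sigma$ changes by
$$\tilde UX(I+Y^\top YX)^{-1}\tilde U^\top.$$
The inverse exists because $I+YXY^\top\succ0$. Let $O$ be an orthonormal basis of the range of $Y$, and factor $I+O^\top YXY^\top O=\Theta\Theta^\top$. The new $G$ is $G\big(I+O(\Theta^{-\top}-I)O^\top\big)$.

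If $U$ has more columns than the order of $M$, recompute the square instead, and pass on the change of $\Sigma$ with $\tilde U=I$. In either case, a square containing $q_\nu$ changed pixels receives at most $2q_\nu$ columns. By (7), and since $\sigma^{15/16}\le2b/t$, it costs $\lesssim\sigma^2+\sigma b\sqrt{q_\nu}/t$. The Cauchy–Schwarz inequality on each level bounds the total by
$$\lesssim b^2(1+\sqrt q/t).\tag{12}$$
Taking $q=4b^2$ covers the initialization.

We now use the dyadic refresh rule of [10]. At state number $j$, reset $H_p=\phi''(z_p^j)$ if $b$ divides $j$, or if
$$\rho(z_p^j,z_p^{j-2^l})>\theta/(2\log_2b)$$
for some $2^l$ dividing $j$. The time since the last reset splits into at most $2\log_2b$ dyadic intervals, none of which triggered a reset. This proves (10).

Let $2^l\le b$ be the largest such divisor of $j$. The triangle inequality shows that $\lesssim4^lt^2$ pixels are reset. By (12) this costs $\lesssim2^lb^2$, and it occurs at most once in every $2^l$ states. ∎

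### B. Sketch of the Solution Operator

The next result applies $P$ approximately to sparse fields, much faster than a solve. It holds for all such fields simultaneously, so they may be chosen adaptively.

**Proposition 5.** *Let $K_0=5t^2/\theta$. After a preprocessing of cost $\lesssim b^2$, the following holds with probability at least $1-\theta$. For every field $\zeta$ with $\|\zeta\|_1\le K_0$, one can list the nonzero entries of a field $\widehat{P\zeta}$ satisfying*
$$\|\widehat{P\zeta}-P\zeta\|_\infty\le\delta/4$$
*in $\lesssim(t^4+|\operatorname{supp}\zeta|)\,s^2$ operations.*

*Proof:* Call *cells* the $4t^6$ squares of side $s$, and *skeleton* the set of variables shared by several cells. Eliminating the other variables gives
$$P=P_{\rm near}+P_{\rm far},\qquad P_{\rm far}=ZWW^\top Z^\top,\qquad 0\preceq P_{\rm far}\preceq I.$$
Here $P_{\rm near}\succeq0$ is block diagonal over the cells. The map $W$ is the part of (11) above the cells. The map $Z$ extends skeleton values by (11) with $x=0$, and then applies $H^{1/2}A$.

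On one cell, $Z$ involves only the $O(s)$ boundary variables, and applying $P_{\rm near}$, $Z$ or $Z^\top$ costs $\lesssim s^2$.

Let $J=\lceil C\ell(K_0/\delta)^2\rceil$ with $C$ large, so that $J\lesssim t^4=s^{4/13}$. All squares used by $W$ have side at least $s$. By rectangular multiplication, applying $W$ or $W^\top$ to $O(J\ell)$ vectors at once thus costs $\lesssim b^2$.

*Estimating values.* Compute $Y=W\Xi/\sqrt J$, where $\Xi$ is a standard Gaussian matrix with $J$ columns. Define $\tilde P=ZYY^\top Z^\top$, without forming it. The rows of $ZW$ have norm at most 1. Gaussian concentration and a union bound show that, with probability at least $1-\theta/2$, all entries of $\tilde P-P_{\rm far}$ are $O(\sqrt{\ell/J})$. Then $\|(\tilde P-P_{\rm far})\zeta\|_\infty\le\delta/4$ whenever $\|\zeta\|_1\le K_0$.

*Locating large values.* For a scalar coordinate $q$ and a cell $\nu$, let $n_{\nu q}$ be the norm on $\nu$ of column $q$ of $P_{\rm far}$. Thus $\sum_\nu n_{\nu q}^2\le1$.

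Draw a standard Gaussian field and assign each cell independently to one of $J$ buckets. Let $\psi_\beta$ be the restriction of the field to the cells of bucket $\beta$. The $J$ vectors $Z^\top\psi_\beta$ require one computation per cell. We can therefore store all the $WW^\top Z^\top\psi_\beta$, for $C\ell$ independent repetitions, at cost $\lesssim b^2$. Given $q$, all the numbers $(P_{\rm far}\psi_\beta)_q$ are then available at cost $\lesssim s^2+sJ$.

If $\beta$ is the bucket of $\nu$, this number is conditionally a centered Gaussian of variance at least $n_{\nu q}^2$. Its second moment is at most $n_{\nu q}^2+1/J$. With probability at least $0.8$, its modulus therefore lies between $n_{\nu q}/10$ and $\sqrt{10(n_{\nu q}^2+1/J)}$. Let $\hat n_{\nu q}$ be ten times the median modulus over the repetitions. With probability at least $1-\theta/2$,
$$n_{\nu q}\le\hat n_{\nu q}\le32\,(n_{\nu q}+J^{-1/2})\qquad\text{for all }\nu,q.$$

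*Answering a query.* Select the cells that meet $\operatorname{supp}\zeta$, and those for which $\sum_q|\zeta_q|\hat n_{\nu q}\ge\delta/4$. Return $(P_{\rm near}+\tilde P)\zeta$ on the selected cells and zero elsewhere. The error is at most $\delta/4$ in both cases.

Since $\sum_q|\zeta_q|\le2K_0$, a cell of the second kind has $\sum_q|\zeta_q|n_{\nu q}\ge\delta/256$. The vector of these sums, indexed by $\nu$, has Euclidean norm at most $2K_0$. There are thus $O(K_0^2/\delta^2)\lesssim t^4$ such cells. Each selected cell and each nonzero coordinate of $\zeta$ costs $\lesssim s^2+sJ+t^6\lesssim s^2$. ∎

### C. Long Step Algorithm

Fix the state $z$, and let $u=\phi'(z)$. To a field $z'$ associate
$$x=H^{1/2}(z'-z),\qquad y=H^{-1/2}(\phi'(z')-u).$$
By monotonicity, $z'\mapsto a=x+y$ is a bijection at each pixel. Write $z'=\mathcal Z(a)$ and $\mathcal R(a)=x-y$.

These maps cost $O(1)$ per pixel. Indeed $z'_p=wu'$, where
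$$(wH_p+I)u'=H_pz_p+u_p+H_p^{1/2}a_p,\qquad w(1-|u'|^2)=2,$$
which is an equation of degree five in $w\ge2$. Expanding the squares gives
$$4\mathcal B(\mathcal Z(a),\mathcal Z(a'))=\|a-a'\|^2-\|\mathcal R(a)-\mathcal R(a')\|^2.\tag{13}$$
This also holds pixelwise, so $\mathcal R$ is pixelwise nonexpansive, and $\mathcal R(0)=0$.

One solve with $L$ computes
$$a^0=2H^{1/2}\Big(h-z+AL^{-1}\big(c-A^\top(u+H(h-z))\big)\Big).$$
Define $a(\zeta)=a^0+(2P-I)\zeta$.

Let $x^*$ and $a^*$ correspond to $z^*$, and put $\zeta^*=\mathcal R(a^*)$. Substitute $\phi'(z^*)=u+H(z^*-z)-H^{1/2}\zeta^*$ into the optimality condition $Dv^*+A^\top\phi'(z^*)=c$. This gives $x^*=a^0/2+P\zeta^*$, that is,
$$a^*=a(\zeta^*).$$
Hence $\zeta^*$ is a zero of $\xi(\zeta)=\zeta-\mathcal R(a(\zeta))$. Newton's method amounts to the guess $\zeta=0$. Algorithm 1 uses the sketch to find a better sparse guess.

---

**Algorithm 1:** Sketched long step.

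**Initialization:** given $0<\eta\le t^2$, set $K=5\eta/\theta$, $T=\lceil t^2/\theta^3\rceil$ and $\zeta^{(0)}=0$. Compute $a^0$, and obtain $\hat a^0$ by zeroing its entries of length at most $\delta/2$. Build a fresh sketch by Proposition 5.

**Main iteration:** for $j=0,\dots,T-1$,

1) *Estimation:* $\hat\xi^{(j)}=\zeta^{(j)}-\mathcal R\big(\hat a^0+2\widehat{P\zeta^{(j)}}-\zeta^{(j)}\big)$.
2) *Soft thresholding:* $\tilde\xi_p^{(j)}=\big(1-2\delta/|\hat\xi_p^{(j)}|\big)_+\,\hat\xi_p^{(j)}$.
3) *Projection:* $\zeta^{(j+1)}=\operatorname{Proj}_{\{\|\cdot\|_1\le K\}}\big(\zeta^{(j)}-\tilde\xi^{(j)}/4\big)$.

**Output:** for a uniform random $j<T$, the state $z^+=\mathcal Z(a(\zeta^{(j)}))$, computed by an exact solve.

---

**Proposition 6.** *Suppose that $\mathcal B(z,z^*)\le\eta\le t^2$. With probability at least $1-C\theta$, Algorithm 1 costs $\lesssim b^2$ and returns $z^+$ with $\mathcal B(z^+,z^*)\le\eta/2$.*

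*Proof:* We first show that $\zeta^*$ is close to the $\ell^1$ ball. Write $\mathcal B_p=\mathcal B(z_p,z^*_p)$.

If $\mathcal B_p>\theta^2$, then (4) and (10) give $|\zeta_p^*|\le5\mathcal B_p/\theta$. If $\mathcal B_p\le\theta^2$, then (4), (5) and (10) show that $\phi''$ is within a factor $1\pm C\theta$ of $H_p$ on the segment $[z_p,z_p^*]$. In that case $|\zeta_p^*|\le C\theta\sqrt{\mathcal B_p}$. The restriction $\zeta^\circ$ of $\zeta^*$ to the pixels of the first kind thus satisfies
$$\|\zeta^\circ\|_1\le K,\qquad\|\zeta^*-\zeta^\circ\|^2\le C\theta^2\eta.\tag{14}$$
Also $\|a^0\|\le2\|a^*\|\le Ct^2$ by (4), so $\hat a^0$ has $\lesssim t^4$ nonzero entries.

Assume that the sketch succeeds. Put $\xi^{(j)}=\xi(\zeta^{(j)})$ and $\mathcal B^{(j)}=\mathcal B\big(\mathcal Z(a(\zeta^{(j)})),z^*\big)$. We have $\|\hat\xi^{(j)}-\xi^{(j)}\|_\infty\le\delta$. Consequently,
$$\|\tilde\xi^{(j)}-\xi^{(j)}\|_\infty\le3\delta,\qquad\|\tilde\xi^{(j)}\|\le\|\xi^{(j)}\|,\qquad|\operatorname{supp}\tilde\xi^{(j)}|\le\|\xi^{(j)}\|^2/\delta^2.\tag{15}$$

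Since $\|2P-I\|\le1$, identity (13) gives
$$2\mathcal B^{(j)}+\tfrac12\|\xi^{(j)}\|^2\le\langle\xi^{(j)},\zeta^{(j)}-\zeta^*\rangle.$$
Using (14), (15) and Young's inequality, we obtain
$$2\mathcal B^{(j)}+\tfrac14\|\xi^{(j)}\|^2\le\langle\tilde\xi^{(j)},\zeta^{(j)}-\zeta^\circ\rangle+6\delta K+C\theta^2\eta.$$
By nonexpansiveness of the projection, the inner product is at most
$$2\|\zeta^{(j)}-\zeta^\circ\|^2-2\|\zeta^{(j+1)}-\zeta^\circ\|^2+\tfrac18\|\xi^{(j)}\|^2.$$
Summation yields
$$\sum_{j<T}\Big(2\mathcal B^{(j)}+\tfrac18\|\xi^{(j)}\|^2\Big)\le2K^2+T(6\delta K+C\theta^2\eta)\le C\theta\eta T.\tag{16}$$
By Markov's inequality, $\mathcal B(z^+,z^*)>\eta/2$ has probability at most $C\theta$.

Projection on the $\ell^1$ ball is a soft thresholding computed by a sort [3, Prop. 2], so it does not enlarge supports. By (15) and (16), every $\zeta^{(j)}$ has $O(\theta\eta T/\delta^2)\lesssim t^4$ nonzero entries. By Proposition 5, the loop costs $\lesssim Tt^4s^2\lesssim t^{32}=b^2$. ∎

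### D. Sequences of Window Problems

**Proposition 7.** *Consider a sequence of problems (9), whose data $(h^j,c^j)$ may depend on earlier outputs, and a moderate initial state $z^0$. For any sufficiently large constant $C_0$, one can compute points $v^j$ at which the gradient of (9) has norm at most $\varepsilon^{C_0}$. With $z^j=h^j+Av^j$, the expected total cost is*
$$\lesssim\frac{b^3}t+b^2\sum_j\Big(1+\frac{\mathbb E\,\mathcal B(z^{j-1},z^j)}{t^2}\Big).$$

*Proof:* Since $D^{-1}$ is moderate, the gradient test makes $\|v-v^*\|$ at most a moderate multiple of $\varepsilon^{C_0}$. Moreover, $\mathcal B$ has a moderate Lipschitz constant on moderate fields. For large $C_0$, replacing $z^*$ by $h+Av$ thus changes each value of $\mathcal B$ between moderate fields used below by at most 1.

*Trials.* A *trial* on a target problem runs Algorithm 1 for $\eta=t^2,t^2/2,\dots$, a total of $O(\ell)$ times. It then sets $v=D^{-1}(c-A^\top\phi'(z))$, performs the gradient test, and moves to the state $h+Av$.

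The trial is aborted if a call exceeds the cost in Proposition 6, if a proposed move has $\rho>8t$, or if the test fails. It then retraces its states backwards. Proposition 4 therefore always applies, and every trial has amortized cost $\lesssim b^2$.

Suppose that $\mathcal B(z,z^*)\le t^2$ at the start. For $C_1$ large, all calls succeed with probability at least $1/2$. By (6), all their moves then have $\rho\le8t$. By (3) and (4), applied at $z^*$, the $O(\ell)$ halvings make $\|z-z^*\|$ smaller than any prescribed fixed power of $\varepsilon$. So the trial succeeds.

*Subdivision.* The current state $z$ solves (9) for the data $(z,A^\top\phi'(z))$, with $v=0$. Divide the segment from these data to the target data into $q$ equal parts. Between the solutions for any two data, the optimality conditions give
$$\mathcal B=\langle\Delta h,\Delta u\rangle+\langle\Delta c,\Delta v\rangle-\langle\Delta v,D\Delta v\rangle,$$
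where $u=\phi'(z^*)$ and $\Delta$ denotes differences. On summing over the $q$ parts, the first two terms telescope. The Cauchy–Schwarz inequality handles the third. The sum of the $q$ values of $\mathcal B$ is therefore at most $\mathcal B(z,z^*)/q$.

For $q=1,2,4,\dots$, attempt the $q$ targets in order, repeating failed trials, with a total allowance of $8q$ trials. If the allowance runs out, retrace the states and double $q$.

Once $q\ge2\mathcal B(z,z^*)/t^2$, each trial starts with $\mathcal B\le t^2/2+1\le t^2$. Completing all targets then takes at most $2q$ trials in expectation, so the attempt fails with probability at most $1/4$. The expected number of trials is thus $O(1+\mathcal B(z,z^*)/t^2)$. Sum this bound over the sequence. ∎

## V. Projection Algorithm

### A. Coupling the Windows

Algorithm 2 minimizes a smoothed version of $F$. Each reduction of the smoothing parameter $\mu$ is spread over $\kappa$ iterations, which keeps consecutive window problems close.

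---

**Algorithm 2:** Denoising of a tile.

**Initialization:** $\mathbf d=\mathbf y=0$, $\mu=128$, and $z_i=\chi_ig/\mu$.

**Main iteration:** while $\mu>\varepsilon$, run the following stage. Call the current variables $\mathbf d^0,\mathbf y^0,z^0$, halve $\mu$, and for $j=1,\dots,13\kappa$ do:

1) *Window step:* with $\gamma_j=(1-j/\kappa)_+$, let $d_i^j$ minimize, by Proposition 7,
$$\frac1\mu\sum_pm_i[p]\Big(\tfrac12v^2+(Q\mathbf y^{j-1})_i\,v+\kappa(v-d_i^{j-1})^2\Big)[p]+\sum_{p:\,\chi_i[p]>0}\phi\Big(\frac{\chi_i(g+\nabla v)}\mu-\gamma_jz_i^0\Big)[p].$$
Let $z_i^j$ be the argument of $\phi$ at $v=d_i^j$.

2) *Multiplier step:* define $\mathbf y^j$ by
$$\tfrac2\kappa(\mathbf y^j-\mathbf y^{j-1})+\kappa^{-2}\mathbf y^j=Q(2\mathbf d^j-\mathbf d^{j-1}).$$

**Output:** $\bar d$.

---

Within a stage, the window problems have the form (9) with $D$ and $A$ fixed. Since $\gamma_0=1$, halving $\mu$ leaves the argument of $\phi$ unchanged.

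*1) Convergence analysis:*

**Theorem 1.** *For every image, Algorithm 2 applied to each tile produces an $O(\varepsilon)$-solution, in an expected total number of operations $N\varepsilon^{-15/62-o(1)}$.*

*Proof:* By Proposition 2, it suffices to treat one tile. Let $x=(\mathbf d,\mathbf y)$ and $u^j=\phi'(z^j)$, and define
$$\mathcal A^j=\Big(\big(d_i^j-\operatorname{div}(\chi_iu_i^j)/m_i\big)_i+Q\mathbf y^j,\ \ \kappa^{-2}\mathbf y^j-Q\mathbf d^j\Big),$$
$$\mathcal Mx=\big(2\kappa\mathbf d-Q\mathbf y,\ \ \tfrac2\kappa\mathbf y-Q\mathbf d\big).$$
The form $\|x\|_{\mathcal M}^2=\langle x,\mathcal Mx\rangle_m$ lies between one and three times $\kappa\|\mathbf d\|_m^2+\|\mathbf y\|_m^2/\kappa$. For $C_0$ large, an iteration reads
$$\mathcal A^j+\mathcal M(x^j-x^{j-1})=(e^j,0),\qquad\|e^j\|_m^2\le\frac{\varepsilon N}{200\kappa^2}.\tag{17}$$
Let $V_j=\frac12\|x^j-x^{j-1}\|_{\mathcal M}^2$. Relation (17) and the value of $V$ carry over from the end of one stage to index 0 of the next.

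For the first stage, define $x^{-1}$ by (17) with $e^0=0$. Since $|\operatorname{div}(\chi_iu_i)|\le12m_i$, this gives $V_0\le72N/\kappa$. Thus $V\le N\mu/\kappa$ holds before the first halving. We show that it holds at the end of every stage.

*Movement.* Subtract two consecutive relations (17) and pair the result with $x^j-x^{j-1}$. The terms in $Q$ coming from $\mathcal A$ cancel. We also have
$$\chi_i\nabla(d_i^j-d_i^{j-1})=\mu(z_i^j-z_i^{j-1})-\mu(\gamma_{j-1}-\gamma_j)z_i^0.$$
The diagonal terms are $\|\mathbf d^j-\mathbf d^{j-1}\|_m^2+\kappa^{-2}\|\mathbf y^j-\mathbf y^{j-1}\|_m^2$. Half of them absorbs the errors by Young's inequality, and the other half is at least $V_j/(3\kappa)$. Since $\mu>\varepsilon/2$,
$$\mu\mathcal B(z^{j-1},z^j)+\Big(1+\frac1{3\kappa}\Big)V_j\le V_{j-1}+\mu(\gamma_{j-1}-\gamma_j)\langle z^0,u^j-u^{j-1}\rangle+\frac{N\mu}{50\kappa^2},\tag{18}$$
where $\mathcal B$ and the inner product are summed over the windows.

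For $j\le\kappa$, the middle terms on the right telescope to $\frac\mu\kappa\langle z^0,u^j-u^0\rangle$. There are at most $4N$ pairs $(i,p)$, so (3) and $\|u^j\|_\infty\le1$ bound this by $4N\mu/\kappa$. For $j>\kappa$ these terms vanish. As $V_0\le2N\mu/\kappa$ after the halving, we get
$$V_j\le\frac{7N\mu}\kappa,\qquad\sum_{j=1}^{13\kappa}\mathcal B(z^{j-1},z^j)\le\frac{7N}\kappa.\tag{19}$$
Since $(1+\frac1{3\kappa})^{12\kappa}\ge16$, inequality (18) also gives
$$V_{13\kappa}\le\Big(\frac6{16}+\frac{13}{50}\Big)\frac{N\mu}\kappa\le\frac{N\mu}\kappa.$$
This closes the induction. The bound on $V_j$ also shows, step by step, that all iterates are moderate, as Proposition 7 requires.

*Accuracy.* Consider the final $\mathbf d,\mathbf y,z,u$ and $\mathcal A=(\mathcal A_1,\mathcal A_2)$. By (17) and $V\le N\mu/\kappa$,
$$\|\mathcal A_1\|_m^2+\kappa^2\|\mathcal A_2\|_m^2\le CN\mu.$$
The function
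$$\mathcal L(\mathbf d')=\tfrac12\|\mathbf d'\|_m^2+\sum_i\langle u_i,\chi_i(g+\nabla d_i')\rangle+\langle\mathbf y,Q\mathbf d'\rangle_m-\frac{\|\mathbf y\|_m^2}{2\kappa^2}$$
lies below $F$, and its minimum is $\mathcal L(\mathbf d)-\frac12\|\mathcal A_1\|_m^2$. Since the final $\gamma$ is zero,
$$F(\mathbf d)-\mathcal L(\mathbf d)=\mu\big(\|z\|_1-\langle z,u\rangle\big)+\tfrac{\kappa^2}2\|\mathcal A_2\|_m^2.$$
By (3), $F(\mathbf d)-\min F\le CN\mu\le C\varepsilon N$. Proposition 3 gives the claimed accuracy.

*Cost.* There are $O(\ell)$ stages and $O(N/b^2)$ windows. By Proposition 7, (19) and $b=\kappa t$, a stage has expected cost
$$\lesssim\frac N{b^2}\Big(\frac{b^3}t+\kappa b^2\Big)+\frac{b^2}{t^2}\cdot\frac N\kappa=3N\kappa.$$
Finally, $\kappa=t^{15}=O(\varepsilon^{-15/62})$. ∎

**Theorem 2.** *There is a randomized algorithm which, given any $f_0\in\mathbb R^{n\times n}$, any $0<\tau<\|f_0\|_{\rm TV}$ and any $k\ge2$, returns an image $f^{(k)}$ with*
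$$\|f^{(k)}-f^\star\|^2\le\frac{N\lambda_\star^2}{k^{62/15}},\qquad\|f^{(k)}\|_{\rm TV}\le\tau+\frac{N\lambda_\star}{k^{62/15}}.$$
*Its expected number of operations, in the sense of Section II, is $Nk^{1+o(1)}$. The term $o(1)$ tends to zero as $k\to\infty$, uniformly in $N$, $f_0$ and $\tau$.*

*Proof:* Apply Proposition 1 with $\varepsilon=k^{-62/15}/290$. Compute its $O(\log k)$ $\varepsilon$-solutions by Theorem 1, run with an accuracy parameter smaller by a constant factor. ∎

**Remark 1.** *The exponent equals $2+2\log b/\log\kappa$. It exceeds 4 because the side of a window is larger than the number of iterations in a stage. Proposition 6 is what makes such windows affordable.*

### B. Comparison with Local Schemes

Call a scheme *$r$-local* if its outputs at two pixels agree whenever the squares of side $2r+1$ centered at them lie in the image and carry the same data. Scalars computed from the whole image are allowed, provided that all pixels use them alike. After $k$ iterations from zero, both projection algorithms of [3] are $O(k)$-local. The following is a version of the classical finite propagation argument.

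**Proposition 8.** *If $24r$ divides $n$, there are $f_0$ and $\tau$ for which the output $f$ of every $r$-local scheme satisfies $\|f-f^\star\|^2\ge N\lambda_\star^2/(768r^2)$.*

*Proof:* Put $q=4r$. Let $f_0$ repeat stripes of widths $q,q,q,2q,q$ with values $0,1,0,1,0$. Let $u$ be normal to the stripes, equal to $1/2$ at upward jumps, $-1/2$ at downward jumps and $0$ at the border, and affine in between.

The image $f^\star=f_0+\operatorname{div}u$ is constant on each stripe, and its jumps have the same signs as those of $f_0$. It therefore solves (2) with $\tau=\|f^\star\|_{\rm TV}$ and $\lambda_\star=1/2$. Its values on the narrow and the wide bright stripes differ by $\lambda_\star/q$.

There are at least $N/24$ disjoint pairs of pixels, one from each kind of bright stripe, whose squares contain only ones. The scheme returns equal values on each pair. Each pair thus contributes at least $\lambda_\star^2/(2q^2)$ to the squared error. ∎

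## Conclusion

On planar grids, and in exact real arithmetic, isotropic total variation projection admits the rate $k^{-62/15}$ for the squared error at an expected cost of $k^{1+o(1)}$ operations per pixel. Local schemes are limited to $k^{-2}$. As with the dual schemes of [3], the output meets the constraint only approximately.

The proof uses the small separators of the two-dimensional grid and asymptotically fast matrix multiplication. We make no claim about practical speed or floating point stability, nor that $62/15$ is optimal. A sketch with fewer than $t^4$ columns in Proposition 5 would be the most direct way to raise it.
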